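\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,enumitem,mathpazo}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathop{\mathbf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\kket}[1]{\lvert #1\rangle\!\rangle}
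\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\allowdisplaybreaks

\begin{document}

\title{The cost of random purification for antiunitary symmetries with applications to time-reversal invariant fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every group of unitary symmetries, $n$ copies of a symmetric state can be converted exactly into $n$ copies of a random symmetric purification.
We show that this fails once the group contains an antiunitary, such as time reversal.
If the symmetric states have $D\geq1$ parameters, then no finite number of inputs gives even two exact copies.
If $n$ is at least the dimension of system and reference together, then a small infidelity~$\eps$ costs $\Theta(nD/\eps)$ inputs, so it is optimal to learn the state and prepare a purification of the estimate.
For real fermionic Gaussian states on $m\geq2$ modes and an $m$-mode reference, a real Gaussian purification costs $\Theta(nm^2/\eps)$ inputs for small~$\eps$ and \emph{every}~$n\geq2$.
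The lower bounds allow any distribution over the purifications.
We also show that real purifications are more useful: maximal entanglement of a real pure Gaussian state on $m+m$ modes can be tested to constant accuracy with a constant number of copies, while general pure Gaussian states require~$\Omega(m)$.
\end{abstract}

\section{Introduction}
Holding a purification of a quantum state seems more valuable than holding the state itself.
The random purification channel~\cite{TWZ25,PSTW25,GML25} shows that this is not so, as long as one does not care which purification it is.
The channel acts as
\begin{align}\label{eq:rpc}
  \sigma^{\ot n}\;\longmapsto\;\int\psi^{\ot n}\,\dd\mu_\sigma(\psi),
\end{align}
where $\mu_\sigma$ is the uniform distribution over the purifications of~$\sigma$.

When the state has some structure, one would like the purification to share it.
Walter and Witteveen~\cite{WW25} achieved this by constructing a random purification channel for an arbitrary group of unitaries.
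Their theorem gives symmetric purifications of symmetric states, and Gaussian purifications of fermionic Gaussian states, without error and without losing a copy.
From this they obtained sample-optimal tomography of fermionic Gaussian states.

By Wigner's theorem, however, a symmetry of a quantum system may be unitary or \emph{antiunitary}.
The basic antiunitary symmetry is time reversal, in the simplest case complex conjugation.
The invariant states are then the real density matrices.
They have real purifications, which are unique up to an orthogonal transformation of the reference.
There is thus a compact group to twirl over and an obvious candidate for~\eqref{eq:rpc}.
Does a channel implement it?

In this work, we show that the answer is no, for every antiunitary symmetry with more than one invariant state.
We also determine the cost of an approximation, for general states when $n$ is large, and for real fermionic Gaussian states from $n=2$ on.
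Up to a constant factor, the best protocol is the naive one:
\begin{enumerate}[noitemsep]
  \item Perform tomography to obtain a symmetric estimate~$\hat\sigma$ with infidelity $\eps/n$.
  \item Prepare $n$ copies of a symmetric purification of~$\hat\sigma$.
\end{enumerate}

The obstruction can be seen in one line.
If a purification~$\psi$ of~$\sigma$ is fixed by an antiunitary~$\Theta$, then
\begin{align}\label{eq:key}
  \tr[E\sigma]=\braket{\Theta\psi|E\ot I|\psi}.
\end{align}
The right-hand side is a \emph{linear} function of $\ket\psi^{\ot2}$.
Hence $\ket\psi^{\ot n}$ satisfies linear equations that depend on~$\sigma$ but not on the choice of purification, and averaging does not remove them.
The support of the output must therefore move with~$\sigma$, although the support of a full-rank input stays fixed.
Most of our work goes into showing that each parameter of~$\sigma$ has to be paid for separately.

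To state our results, fix a class of states and, for each state in it, a set of allowed purifications.
We call a channel~$\cP$ an \emph{$(N,n,\eps)$-purifier} if for every $\sigma$ in the class there is a probability measure~$\mu_\sigma$ on its allowed purifications such that
\begin{align}\label{eq:purifier}
  F\Bigl(\cP[\sigma^{\ot N}],\int\psi^{\ot n}\,\dd\mu_\sigma(\psi)\Bigr)^2\geq1-\eps.
\end{align}
The measure need not be uniform, and it may depend on~$\sigma$ in any way.

\subsection{Random purification for antiunitary symmetries}
Let $\cS$ be a group of unitary and antiunitary operators on $\cH=\C^d$.
A state is \emph{symmetric} if it commutes with~$\cS$.
A purification in $\cH\ot\cH$ is \emph{symmetric} if it is fixed by $s\ot\bar s$ for all $s\in\cS$.
For instance, the standard purification of a symmetric state is symmetric.
If $\cS$ consists of unitaries, then~\cite{WW25} gives an $(n,n,0)$-purifier for every~$n$ (see Section~\ref{sub:unitary}).
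Our first result covers the remaining groups.

\begin{thm}[Purification for antiunitary symmetries, simplified]\label{thm:general}
Suppose that $\cS$ contains an antiunitary and that the set of symmetric states has dimension $D\geq1$.
Consider symmetric purifications of symmetric states.
\begin{enumerate}[noitemsep]
\item For $n\geq2$, there is no $(N,n,0)$-purifier for any~$N$.
\item For $n\geq d^2$ and $0<\eps\leq10^{-5}$, the least $N$ for which there is an $(N,n,\eps)$-purifier satisfies
\[
  \frac{nD}{1536\,\eps}\leq N\leq\Bigl\lceil\frac{8nD}\eps\Bigr\rceil.
\]
\end{enumerate}
\end{thm}

The impossibility and the lower bound follow from Theorem~\ref{thm:technical}, which allows a reference of any dimension~$r$, with $n\geq dr$ in place of $n\geq d^2$.
Some condition relating $n$ and~$r$ is needed for the lower bound, as we show in Section~\ref{sub:examples}.
We do not determine the cost for $n<dr$.

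\subsection{Random purification of time-reversal invariant fermionic Gaussian states}
For $m$ fermionic modes we have $d=2^m$, so the general bound only applies to exponentially many copies.
For Gaussian purifications we prove a much stronger statement.
Call a fermionic state \emph{real} if it is real in the occupation number basis.
The real Gaussian states are the thermal and ground states of spinless free fermions with time-reversal symmetry, such as the Kitaev chain with real couplings.

\begin{thm}[Real fermionic Gaussian purification]\label{thm:fermions}
There is a universal constant $c>0$ with the following property.
Let $m\geq2$ and $k\geq1$.
Consider real Gaussian purifications of real Gaussian states on $m$~modes, with a reference of $m'$ modes, where $m\leq m'\leq m+k$.
If $n\geq2k$ and $0<\eps\leq c/k^2$, then the least $N$ for which there is an $(N,n,\eps)$-purifier satisfies
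\[
  \frac{c\,nm^2}\eps\leq N\leq\Bigl\lceil\frac{8nm^2}\eps\Bigr\rceil.
\]
In particular, for $m'=m$ this holds for all $n\geq2$ and $0<\eps\leq c$.
\end{thm}

The case $m'=m$ is the setting of~\cite{WW25}.
Their channel turns two copies of~$\sigma$ into two copies of a Gaussian purification.
Asking that this purification be real raises the cost from~$2$ to~$\Theta(m^2/\eps)$, which is the sample complexity of Gaussian state tomography.

\subsection{Application: Property testing with time-reversal invariant purifications}
The random purification channel implies that an arbitrary purification does not help with testing properties of~$\sigma$ (see also~\cite{CWZ24}).
The linear equations behind our lower bounds show that a real purification does help.
In \emph{mixedness testing}, one has to decide with probability at least $2/3$ whether $\sigma$ is maximally mixed or at trace distance at least~$\delta$ from the maximally mixed state.
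For the purification, this is a test of maximal entanglement.

\begin{thm}[Mixedness testing for fermionic Gaussian states]\label{thm:testing}
Let $\sigma$ be an unknown real Gaussian state on $m$ modes, and let $\delta>0$ be below a universal constant.
\begin{enumerate}[noitemsep]
\item Given copies of an unknown real Gaussian purification of~$\sigma$ on $m+m$ modes, mixedness can be tested with $\bigO(1/\delta^2)$ copies, using only Bell measurements on pairs of copies.
\item Given copies of~$\sigma$, or of an unknown Gaussian purification on $m+m$ modes that need not be real, mixedness testing requires $\Omega(m/\delta^2)$ copies.
\end{enumerate}
\end{thm}

The first part is the new one. The second is a routine second moment bound, which we include to complete the separation.
For real states on~$\C^d$ we obtain a similar separation at high precision, between $\bigO(d/\delta+1/\delta^2)$ and $\Omega(d/\delta^2)$ copies (Corollary~\ref{cor:certify}).

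\paragraph*{Related work.}
The closest work is~\cite{WW25}, together with its merged and extended version~\cite{CFG26}, which also treats the non-compact group of bosonic Gaussian unitaries.
Circuits for purifying group-invariant states are given in~\cite{YOPG26}.
These constructions concern unitary symmetries.

Liu, Du, Eisert, Cai, and Liu~\cite{LDE25} rule out exact purification when the output must be \emph{pure}.
For nearly pure outputs they prove lower bounds of order~$1/\eps$, and of order~$d$ for a purification of a $d$-dimensional state.
They point out that random purifications escape their bounds.
Our exact impossibility result combines a support argument like theirs with~\eqref{eq:key}.
Other known obstructions concern inputs that are not exchangeable~\cite{LT26} and sequential queries to channels~\cite{Gol26}.
We are not aware of an earlier lower bound for random purification with an antiunitary symmetry.

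The use of the right logarithmic derivative~\cite{YL73} to limit what can be distilled from full-rank states is due to Marvian~\cite{Mar20}.
We combine it with the van Trees method~\cite{GL95} and, for fermions, with a commutator identity modeled on the Bochner--Kodaira--H\"ormander identity~\cite{Hor65}.
Complex conjugates are known to be a resource in other learning problems~\cite{KWM24,TWZ25}.
Our two-copy test is a variant of an observable of Bravyi~\cite{Bra05}.
For testing from copies of the state itself, see~\cite{OW15,BOW19} and, in the Gaussian case,~\cite{Joint26}.

\section{Preliminaries and Notation}
All Hilbert spaces of quantum systems are finite-dimensional.
We write $\psi$ both for a unit vector and for its density matrix.
An operator on the system is understood to act trivially on the reference, and $M^{(l)}$ denotes $M$ acting on the $l$-th copy.
For a projection~$\Pi$ we put $\Pi^\perp=I-\Pi$.
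We write $\kket X=(X\ot I)\sum_x\ket{xx}$, so that $\kket{\sqrt\sigma}$ is the standard purification of~$\sigma$.
If $s$ is unitary or antiunitary, we define $\bar s$ by $\bar s\,\bar v=\overline{sv}$.
Then $(s\ot\bar s)\kket X=\kket{sXs^{-1}}$, so $\kket X$ is symmetric if and only if $X$ commutes with~$\cS$.
The fidelity $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$ is jointly concave, and $\sqrt{1-F^2}$ is a metric.
All implied constants are universal.

\subsection{Purifiers}
Let $\omega=\cP[\sigma^{\ot N}]$ be the output of a purifier and $\tau=\int\psi^{\ot n}\,\dd\mu_\sigma(\psi)$ the ideal output.
We use~\eqref{eq:purifier} through two consequences, which follow from monotonicity of the fidelity and from the Fuchs--van de Graaf inequality:
\begin{align}
  \tr[\omega\,\Pi^\perp]&\leq\eps&&\text{for every projection $\Pi$ with $\Pi\tau=\tau$},\label{eq:leak}\\
  \abs{\tr[(\omega-\tau)M]}&\leq2\sqrt\eps\,\norm M&&\text{for every operator $M$}.\label{eq:close}
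\end{align}
Both are applied to one state at a time, so we need no regularity of $\sigma\mapsto\mu_\sigma$.
Our upper bounds use the following observation.

\begin{lem}\label{lem:learn}
Let $n\geq2$.
Suppose that a measurement of $\sigma^{\ot N}$ returns a description of a pure state~$\hat\psi$, and let $f$ be its largest overlap $\abs{\braket{\psi|\hat\psi}}$ with an allowed purification of~$\sigma$.
If $\Ex[1-f^2]\leq\eps/n$ for all~$\sigma$ in the class, then preparing $\hat\psi^{\ot n}$ gives an $(N,n,\eps)$-purifier.
\end{lem}
\begin{proof}
Let $\mu_\sigma$ be the distribution of the optimal~$\psi$.
By joint concavity and Bernoulli's inequality, $F(\omega,\tau)\geq\Ex f^n\geq1-\frac n2\Ex[1-f^2]\geq1-\eps/2$.
\end{proof}

\subsection{Unitary symmetries}\label{sub:unitary}
Let $G$ be a closed group of unitaries.
By~\cite[Thm.~1.1]{WW25}, there is a channel that maps every state~$\rho$ in the linear span of~$G$ to the mixture of the states $\kket{\sqrt\rho\,g}$ over Haar random $g\in G$.

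Let $\cS$ be a group of unitaries with commutant~$\cB$, and take $G=\{u^{\ot n}:u\in\cB\text{ unitary}\}$.
If $\sigma\in\cB$ is an invertible state, then the entire function $z\mapsto(\sigma^z)^{\ot n}$ takes values in the span of~$G$ for imaginary~$z$, and hence also for $z=1$.
By continuity, $\sigma^{\ot n}$ is in the span for every state $\sigma\in\cB$.
The channel therefore prepares $n$ copies of the symmetric purification $\kket{\sqrt\sigma\,u}$ for a random unitary $u\in\cB$.
It is an $(n,n,0)$-purifier.

\section{A lower bound for general antiunitary symmetries}
In this section the system is $\cH=\C^d$, the reference is $\cK=\C^r$, and $\Theta$ is any antiunitary on $\cH\ot\cK$.

\begin{thm}[Purification for antiunitary symmetries]\label{thm:technical}
Let $\cP$ be an $(N,n,\eps)$-purifier for a class of states on~$\cH$, and suppose that all allowed purifications are fixed by~$\Theta$.
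\begin{enumerate}
\item \emph{No exact purification:} If the class contains $I/d$ and some other state, and $n\geq2$, then $\eps>0$.
\item \emph{Cost of approximate purification:} Suppose that the class contains all states in an affine space of trace-one Hermitian operators that has dimension $D\geq1$ and passes through~$I/d$.
If $n\geq dr$ and $\eps\leq10^{-5}$, then $N\geq nD/(1536\,\eps)$.
\end{enumerate}
\end{thm}

We first turn~\eqref{eq:key} into an operator that removes two copies.

\begin{lem}\label{lem:pairs}
Let $n\geq2$.
There are operators $K_E\colon(\cH\ot\cK)^{\ot n}\to(\cH\ot\cK)^{\ot(n-2)}$, depending linearly on a Hermitian operator~$E$ on~$\cH$, such that for every state $\sigma$ and every purification $\psi=\Theta\psi$ of it,
\begin{align}
  K_E\ket\psi^{\ot n}&=\tr[E\sigma]\,\ket\psi^{\ot(n-2)},\label{eq:eigen}\\
  \norm{K_E^\dagger\ket\psi^{\ot(n-2)}}^2&\leq\tr[E\sigma]^2+\frac4n\tr[E^2\sigma]+\frac{4r}{n^2}\tr[E^2].\label{eq:creation}
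\end{align}
Moreover, $\norm{K_I}\leq2$ if $n\geq dr$.
\end{lem}
\begin{proof}
Since $\Theta$ is antilinear, we can define a symmetric tensor $q\in(\cH\ot\cK)^{\ot2}$ by
\[
  \braket{q|u\ot v}=\tfrac12\bigl(\braket{\Theta u|E|v}+\braket{\Theta v|E|u}\bigr).
\]
Let $\Pi_n$ be the projection onto the symmetric subspace of $n$ copies, and put $K_E=(\bra q\ot I)\Pi_n$.
Then \eqref{eq:eigen} is a restatement of~\eqref{eq:key}.

The left-hand side of~\eqref{eq:creation} is the expectation of~$\Pi_n$ in the vector $q\ot\psi^{\ot(n-2)}$.
Write $\Pi_n$ as an average over permutations, and sort these by the number of elements of $\{1,2\}$ that are mapped into $\{1,2\}$.
This gives
\[
  \frac{(n-2)(n-3)\,\abs{\braket{q|\psi\ot\psi}}^2+4(n-2)\,\norm{(\bra\psi\ot I)q}^2+2\,\norm q^2}{n(n-1)}.
\]
From the definition of~$q$ we have $\abs{\braket{q|\psi\ot v}}\leq\norm{E\psi}\norm v$, so $\norm{(\bra\psi\ot I)q}^2\leq\tr[E^2\sigma]$.
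As $\Theta$ maps orthonormal bases to orthonormal bases, we also have $\norm q^2\leq r\tr[E^2]$.
This proves~\eqref{eq:creation}.

Finally, $\Pi_n=d_n\int\phi^{\ot n}\,\dd\phi$ for the Haar measure on pure states, where $d_n=\binom{n+dr-1}n$.
Hence
\[
  K_IK_I^\dagger=d_n\int\abs{\braket{\Theta\phi|\phi}}^2\,\phi^{\ot(n-2)}\,\dd\phi
  \leq\frac{d_n}{d_{n-2}}\,\Pi_{n-2}
  =\frac{(n+dr-1)(n+dr-2)}{n(n-1)}\,\Pi_{n-2},
\]
and the last fraction is at most~$4$ when $n\geq dr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:technical}]
1. Let $\sigma\neq I/d$ be in the class, and choose a traceless Hermitian~$E$ with $\tr[E\sigma]\neq0$.
Suppose that $\eps=0$.
Using \eqref{eq:eigen} and $\sigma^{\ot N}\leq d^N(I/d)^{\ot N}$, we get the contradiction
\[
  \tr[E\sigma]^2=\tr\bigl[K_E^\dagger K_E\,\cP[\sigma^{\ot N}]\bigr]
  \leq d^N\tr\bigl[K_E^\dagger K_E\,\cP[(I/d)^{\ot N}]\bigr]=0.
\]

2. Parametrize the affine space as $\sigma_\theta=(I+\sum_{\alpha=1}^D\theta_\alpha E_\alpha)/d$, where the $E_\alpha$ are traceless and Hermitian with $\tr[E_\alpha E_\beta]=d\,\delta_{\alpha\beta}$.
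Then $\tr[E_\alpha\sigma_\theta]=\theta_\alpha$.
We restrict to the cube $\abs{\theta_\alpha}\leq a\coloneqq1/(2\sqrt{dD})$.
There $\sum_\alpha\theta_\alpha E_\alpha$ has Hilbert--Schmidt norm at most $1/2$, so that $I/(2d)\leq\sigma_\theta\leq3I/(2d)$.
Write $\rho_\theta=\sigma_\theta^{\ot N}$, $\omega_\theta=\cP[\rho_\theta]$, and $\partial_\alpha=\partial/\partial\theta_\alpha$.

We will construct operators $A_\alpha(\theta)$ that almost annihilate~$\omega_\theta$, but for which $\partial_\alpha A_\alpha$ has a large expectation.
Put $K=K_I$ and $\gamma=24/n$, and define
\[
  L_\alpha=K_{E_\alpha}-\theta_\alpha K,\qquad
  H=\sum_\alpha L_\alpha^\dagger L_\alpha,\qquad
  R=(H+\gamma)^{-1},\qquad
  A_\alpha=K^\dagger L_\alpha R.
\]
For an allowed purification $\psi$ of~$\sigma_\theta$, let $\Psi=\ket\psi^{\ot n}$ and $\Psi'=\ket\psi^{\ot(n-2)}$.
Lemma~\ref{lem:pairs}, applied to $E=I$ and $E=E_\alpha-\theta_\alpha I$, shows that
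\begin{align}\label{eq:ontarget}
  K\Psi=\Psi',\qquad L_\alpha\Psi=0,\qquad R\Psi=\frac\Psi\gamma,\qquad
  \norm{L_\alpha^\dagger\Psi'}^2\leq\frac6n+\frac{6dr}{n^2}\leq\frac\gamma2.
\end{align}
Let $\Pi$ be the projection onto $\ker H$.
Since $h/(h+\gamma)^2\leq1/(4\gamma)$ for $h\geq0$, we have $RHR\leq\Pi^\perp/(4\gamma)$.
Together with $\norm K\leq2$ and~\eqref{eq:leak}, this gives
\begin{align}\label{eq:small}
  \sum_\alpha\tr[\omega_\theta A_\alpha^\dagger A_\alpha]\leq4\tr[\omega_\theta RHR]\leq\frac\eps\gamma.
\end{align}
Note that there is no factor of~$D$ on the right-hand side.

Next, $\partial_\alpha L_\beta=-\delta_{\alpha\beta}K$ and $\partial_\alpha R=R(K^\dagger L_\alpha+L_\alpha^\dagger K)R$, so
\[
  \partial_\alpha A_\alpha=-K^\dagger KR+K^\dagger L_\alpha RK^\dagger L_\alpha R+K^\dagger L_\alpha RL_\alpha^\dagger KR.
\]
We have $\norm R\leq1/\gamma$, $\norm{L_\alpha R}^2\leq1/(4\gamma)$, and $\norm{L_\alpha RL_\alpha^\dagger}\leq1$.
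Hence $\norm{\partial_\alpha A_\alpha}\leq9/\gamma$.
By~\eqref{eq:ontarget},
\[
  \braket{\Psi|\partial_\alpha A_\alpha|\Psi}
  =-\frac1\gamma+\frac1\gamma\braket{\Psi'|L_\alpha RL_\alpha^\dagger|\Psi'}\leq-\frac1{2\gamma}.
\]
It now follows from~\eqref{eq:close} that, for each~$\alpha$,
\begin{align}\label{eq:large}
  \operatorname{Re}\tr[\omega_\theta\,\partial_\alpha A_\alpha]\leq-\frac1{2\gamma}+\frac{18\sqrt\eps}\gamma\leq-\frac1{4\gamma}.
\end{align}

We compare \eqref{eq:small} and~\eqref{eq:large} by integrating by parts.
Draw $\theta$ from the density $p(\theta)=\prod_\alpha a^{-1}\cos^2(\pi\theta_\alpha/(2a))$.
It vanishes on the boundary of the cube and satisfies $\Ex(\partial_\alpha\log p)^2=\pi^2/a^2\leq40dD$.
Define
\[
  S_\alpha=\partial_\alpha\log p+\sum_{l=1}^N\bigl((\partial_\alpha\sigma_\theta)\sigma_\theta^{-1}\bigr)^{(l)},
  \qquad\text{so that}\qquad
  \partial_\alpha(p\rho_\theta)=p\,\rho_\theta S_\alpha^\dagger.
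\]
Since $\tr\partial_\alpha\sigma_\theta=0$, the cross terms in $\tr[\rho_\theta S_\alpha^\dagger S_\alpha]$ vanish, and
\[
  \Ex\tr[\rho_\theta S_\alpha^\dagger S_\alpha]
  =\Ex(\partial_\alpha\log p)^2+\frac N{d^2}\Ex\tr[E_\alpha\sigma_\theta^{-1}E_\alpha]\leq40dD+2N.
\]
Let $\cP^*$ be the adjoint channel.
Integration by parts gives
\[
  \sum_\alpha\Ex\tr[\omega_\theta\,\partial_\alpha A_\alpha]=-\sum_\alpha\Ex\tr\bigl[\rho_\theta S_\alpha^\dagger\,\cP^*[A_\alpha]\bigr].
\]
We bound the left-hand side using~\eqref{eq:large}.
For the right-hand side we use the Cauchy--Schwarz inequality, the operator Schwarz inequality $\cP^*[A]^\dagger\cP^*[A]\leq\cP^*[A^\dagger A]$, and~\eqref{eq:small}.
The result is
\[
  \Bigl(\frac D{4\gamma}\Bigr)^2\leq D(40dD+2N)\,\frac\eps\gamma,
  \qquad\text{that is,}\qquad
  40dD+2N\geq\frac{nD}{384\,\eps}.
\]
Since $d\leq n$ and $\eps\leq10^{-5}$, we have $40dD\leq nD/(768\,\eps)$, and the claim follows.
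\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix an antiunitary $T\in\cS$.
The first claim and the lower bound follow from Theorem~\ref{thm:technical} with $\Theta=T\ot\bar T$.

For the upper bound, let $\cS_0$ be the subgroup of unitaries in~$\cS$, which has index two, and let $\cB$ be its commutant.
Conjugation by~$T$ is an antilinear involution of~$\cB$.
Its fixed points form the real $*$-algebra~$\cB_\R$ of operators commuting with~$\cS$, so $\dim_\C\cB=\dim_\R\cB_\R$.
This algebra is $*$-isomorphic to a direct sum of full matrix algebras over the reals, the complex numbers, and the quaternions~\cite{Dys62}.
In each of these, the Hermitian matrices account for at least a quarter of the dimension.
Thus $M\coloneqq\dim_\C\cB\leq4(D+1)\leq8D$.

Apply the channel from Section~\ref{sub:unitary} for~$\cS_0$ to $\sigma^{\ot N}$.
This gives $N$ copies of a purification in the $M$-dimensional space $\{\kket X:X\in\cB\}$.
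Hayashi's measurement~\cite{Hay98} estimates it with expected squared overlap $(N+1)/(N+M)$.
The reduced state $\tilde\sigma\in\cB$ of the estimate therefore satisfies $\Ex[1-F(\sigma,\tilde\sigma)^2]\leq8D/N$.
The state $\hat\sigma=(\tilde\sigma+T\tilde\sigma T^{-1})/2$ is symmetric, and $F(\sigma,\hat\sigma)\geq F(\sigma,\tilde\sigma)$ by concavity.
The polar decomposition in~$\cB_\R$ gives a unitary $u\in\cB_\R$ with $\tr[\sqrt{\hat\sigma}\sqrt\sigma\,u]=F(\sigma,\hat\sigma)$.
This is the overlap of $\hat\psi=\kket{\sqrt{\hat\sigma}}$ with the symmetric purification $\kket{\sqrt\sigma\,u}$ of~$\sigma$.
Now apply Lemma~\ref{lem:learn}.
\end{proof}

\subsection{Examples}\label{sub:examples}
In the first three examples we assume that $n\geq d^2$ and $\eps\leq10^{-5}$.

\paragraph{Classical states:}
If $\cS$ is the group of diagonal unitaries, the symmetric states are the probability distributions~$p$.
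Then $n$ samples give $n$ copies of $\sum_xe^{i\varphi_x}\sqrt{p_x}\ket{xx}$ with random phases.
Adding complex conjugation to~$\cS$ does not change the symmetric states, but it turns the phases into signs.
The cost becomes $\Theta(nd/\eps)$ samples.

\paragraph{Real states:}
If $\cS$ is generated by complex conjugation, then $D=d(d+1)/2-1$.
The symmetric purifications of a state form an orbit of the orthogonal group, and the cost is $\Theta(nd^2/\eps)$.

\paragraph{States with Kramers degeneracy:}
If $\cS$ is generated by an antiunitary with $T^2=-I$ and $d\geq4$, then $D=d(d-1)/2-1$.
The symmetric purifications form an orbit of the compact symplectic group, and the cost is again $\Theta(nd^2/\eps)$.

\paragraph{Very large references:}
The condition $n\geq dr$ in Theorem~\ref{thm:technical} cannot simply be dropped.
Fix $d$ and~$n$, let $\sigma$ be real, and let $r\to\infty$.
Let $g$ be a real or complex standard Gaussian $d\times r$ matrix, viewed also as a vector in $\cH\ot\cK$.
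The distance of $g/\sqrt r$ from the Haar random coisometry $(gg^\dagger)^{-1/2}g$ tends to zero in all moments.
Hence $n$ copies of a uniformly random real or complex purification are $o(1)$-close in trace norm to $r^{-n}\sqrt\sigma^{\ot n}\Ex[(\ket g\!\bra g)^{\ot n}]\sqrt\sigma^{\ot n}$.
By Wick's formula, the real and the complex expectation differ by the pairings that join two kets, and each of these has trace norm at most $(dr)^{n-1}$.
The ordinary random purification channel is thus an $(n,n,o(1))$-purifier for real purifications.

\section{Random purification for real fermionic Gaussian states}
We now prove Theorem~\ref{thm:fermions}.
The operators of Lemma~\ref{lem:pairs} are not sufficient here, since~\eqref{eq:creation} involves the dimension of the Hilbert space.
We will work directly with the span of the tensor powers of the allowed purifications.

\subsection{Real Gaussian states}\label{sub:gaussian}
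We collect some standard facts, see e.g.~\cite{Bra05,WW25}.

\paragraph{Operators:}
Each mode has an annihilation operator~$a_j$ and two Majorana operators, $x_j=a_j^\dagger+a_j$ and $y_j=i(a_j^\dagger-a_j)$.
Under the Jordan--Wigner map, $a_j$ and $x_j$ are real matrices and $y_j$ is imaginary.
Every orthogonal transformation of the Majorana operators is implemented by a unitary, and such unitaries preserve the set of Gaussian states.
We denote the modes of the system by $A=\{1,\dots,m\}$ and those of the reference by~$B$.

\paragraph{Gaussian states:}
A Gaussian state is determined by its two-point functions through Wick's theorem.
A pure state on $M$ modes is Gaussian if and only if it is annihilated by an $M$-dimensional space of complex linear combinations of Majorana operators.
It follows that the exponential of any quadratic operator, Hermitian or not, preserves pure Gaussian states up to normalization.

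\paragraph{Real Gaussian states:}
A Gaussian state is real if and only if $\langle x_px_q\rangle=\langle y_py_q\rangle=\delta_{pq}$.
It is then described by the real matrix $C_{pq}=\langle ix_py_q\rangle$, which can be any matrix with $\norm C\leq1$.
If $C$ has singular values~$\lambda_j$, the state has eigenvalues $\prod_j(1\pm\lambda_j)/2$.
In particular, the state is pure if and only if $C$ is orthogonal, and in that case
\begin{align}\label{eq:annihilators}
  (x_p-i\tilde y_p)\ket\psi=0,\qquad\text{where}\quad\tilde y_p=\sum_qC_{pq}y_q.
\end{align}

\paragraph{Maximally entangled states:}
Let $\cM$ be the set of real Gaussian purifications of $I/2^m$.
These correspond to the orthogonal matrices~$C$ with $C_{AA}=0$.
Any two of them are related by separate orthogonal transformations of $(x_q)_{q\in B}$ and of $(y_q)_{q\in B}$.
Indeed, such transformations bring $C_{AB}$ and $C_{BA}\tran$ to the form $(I\ \,0)$.
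Then $C_{BB}=0\oplus C'$ with $C'$ orthogonal, and a further transformation gives $C'=I$.
The unitaries implementing these transformations preserve~$\cM$ and commute with all operators on the system.

\subsection{Purification by tomography}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fermions}]
By~\cite[Cor.~1.3 and Lem.~4.5]{WW25}, there is a measurement on $N$ copies of an $m$-mode Gaussian state~$\sigma$ whose outcome~$\tilde\sigma$ satisfies
\[
  \Ex F(\sigma,\tilde\sigma)^2\geq(1-1/N)^{m(2m-1)}\geq1-2m^2/N.
\]
Let $\hat\sigma$ be a real Gaussian state closest to~$\tilde\sigma$ in the metric $\sqrt{1-F^2}$.
The triangle inequality gives $\Ex[1-F(\sigma,\hat\sigma)^2]\leq8m^2/N$.
Fix $\phi\in\cM$ and put $\hat\psi=2^{m/2}\sqrt{\hat\sigma}\,\phi$.
By Lemma~\ref{lem:learn}, it remains to find a real Gaussian purification of~$\sigma$ that has overlap $F(\sigma,\hat\sigma)$ with~$\hat\psi$.

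By density and compactness, we may assume that $\sigma$ and~$\hat\sigma$ are invertible.
Then $\sqrt\sigma\sqrt{\hat\sigma}$ is a positive multiple of an element of the group generated by the exponentials of the traceless real quadratic operators.
The Lie algebra of this group is $\mathfrak{so}(m,m)$, and it is closed under adjoints.
By the Cartan decomposition, the unitary~$u$ in the polar decomposition of $\sqrt\sigma\sqrt{\hat\sigma}$ belongs to the group as well.
Hence $2^{m/2}\sqrt\sigma\,u\,\phi$ is a real Gaussian purification of~$\sigma$.
Its overlap with~$\hat\psi$ is $\tr[\sqrt{\hat\sigma}\sqrt\sigma\,u]=F(\sigma,\hat\sigma)$.
\end{proof}

\subsection{The span of the real Gaussian purifications}
For the lower bound we may assume that $m'=m+k$, since one can append modes in the vacuum state to a purification.
We group the copies into blocks of size $b=2k$ and define
\[
  \cW=\operatorname{span}\{\ket\phi^{\ot b}:\phi\in\cM\}.
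\]
If we allowed all Gaussian purifications, the span would be invariant under quadratic operators summed over the copies.
The following lemma shows that $\cW$ is far from invariant.

\begin{lem}\label{lem:sensitivity}
Let $p\neq q$ be modes of the system and $\cE=\sum_{l=1}^b(a_p^\dagger a_q)^{(l)}$.
For every $\phi\in\cM$, the squared distance of $\cE\ket\phi^{\ot b}$ from~$\cW$ is at least~$k/16$.
\end{lem}
\begin{proof}
We view the $b$ copies as one fermionic system.
In this proof, $x_j^{(l)}$ and $y_j^{(l)}$ thus include the parity operators of the copies before~$l$.
This does not affect operators that are quadratic within one copy.
The vector $\Phi=\ket\phi^{\ot b}$ is a real Gaussian state of the large system.

Since $C_{AA}=0$, the operators $\tilde y_j$ for $j\in A$ in~\eqref{eq:annihilators} are orthonormal combinations of the $y$-operators of the reference.
Complete them to an orthonormal basis of such combinations by $z_1,\dots,z_k$.
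The operators
\[
  f_j^{(l)}=\tfrac12\bigl(x_j^{(l)}-i\tilde y_j^{(l)}\bigr)\qquad(j\in A,\ 1\leq l\leq b)
\]
satisfy the canonical anticommutation relations and annihilate~$\Phi$.
Let $\cF$ be their joint kernel.
It is preserved by all $z_e^{(l)}$ and by all $y_j^{(l)}$ with $j\in A$, because these anticommute with the $f$'s and their adjoints.

We claim that for $v_1,\dots,v_b\in\cF$,
\begin{align}\label{eq:witness}
  \sum_lz_e^{(l)}v_l=0\ \text{ for }e=1,\dots,k
  \qquad\Longrightarrow\qquad
  w\coloneqq\sum_lf_p^{(l)\dagger}v_l\ \perp\ \cW.
\end{align}
Let $\phi'\in\cM$, and expand its operators from~\eqref{eq:annihilators} as $\tilde y'_j=\sum_{j'\in A}R_{jj'}\tilde y_{j'}+\sum_eR'_{je}z_e$ for $j\in A$.
Then $\phi'$ is annihilated by
\[
  x_j-i\tilde y'_j=\sum_{j'}(I+R)_{jj'}f_{j'}+\sum_{j'}(I-R)_{jj'}f_{j'}^\dagger-i\sum_eR'_{je}z_e.
\]
If $I+R$ is invertible, we can solve for~$f_p$ and obtain $f_p\phi'=(\sum_j\xi_jf_j^\dagger+\sum_e\zeta_ez_e)\phi'$ for some $\xi_j,\zeta_e\in\C$.
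The same coefficients work in every copy of $\Phi'=\ket{\phi'}^{\ot b}$.
Therefore
\[
  \braket{w|\Phi'}=\sum_j\xi_j\sum_l\braket{f_j^{(l)}v_l|\Phi'}+\sum_e\zeta_e\sum_l\braket{z_e^{(l)}v_l|\Phi'}=0.
\]
For general~$\phi'$, rotate the $y$-operators of the reference by an element of $\mathrm{SO}(m+k)$.
Then $\det(I+R)$ becomes a real analytic function on this connected group.
As $k\geq1$, the group is transitive on orthonormal $m$-frames, so some rotation gives $R=I$.
Hence $\phi'$ is a limit of states in~$\cM$ for which $I+R$ is invertible, and~\eqref{eq:witness} follows.

To choose the~$v_l$, consider the $k\times b$ operator matrix $Y=(z_e^{(l)})_{e,l}$.
Let $Q=(Q_{ll'})$ be the projection onto its kernel.
Since $Q$ is a polynomial in $Y^\dagger Y$, its entries are even polynomials in the~$z_e^{(l)}$.
Counting dimensions gives $\sum_l\overline{\tr}\,Q_{ll}\geq b-k=k$, where $\overline{\tr}$ is the normalized trace.
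Put $u_l=iy_q^{(l)}\Phi$ and $v=Qu$.
Then $v_l\in\cF$, and the hypothesis of~\eqref{eq:witness} holds.
By Wick's theorem, a real Gaussian state agrees with $\overline{\tr}$ on the algebra generated by all $y$-operators.
Hence
\[
  \norm w^2=\norm v^2=\braket{u|Q|u}
  =\sum_{l,l'}\overline{\tr}\bigl[y_q^{(l)}Q_{ll'}\,y_q^{(l')}\bigr]
  =\sum_l\overline{\tr}\,Q_{ll}\geq k.
\]

Finally, we have $4a_p^\dagger a_q=x_px_q+y_py_q+ix_py_q+ix_qy_p$ and $x_j=f_j+f_j^\dagger$, so
\[
  4\,\cE\Phi=\sum_l\bigl(f_p^\dagger f_q^\dagger+y_py_q+if_p^\dagger y_q+if_q^\dagger y_p\bigr)^{(l)}\Phi.
\]
The vector~$w$ has exactly one $f$-excitation, and it has index~$p$.
Only the third term is of this type, so $4\braket{w|\cE\Phi}=\braket{v|u}=\norm w^2$.
Since $w\perp\cW$, the squared distance of $\cE\Phi$ from~$\cW$ is at least $\norm w^2/16\geq k/16$.
\end{proof}

\subsection{A second-order information inequality}
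We now choose the input states.
Let $h=\lfloor m/2\rfloor$, and let $\alpha=(p,q)$ range over the pairs with $p\leq h<q\leq m$.
There are $D=h(m-h)\geq m^2/5$ of them.
The operators $E_\alpha=a_p^\dagger a_q$ are real and nilpotent, have norm one, and commute with each other.
For a real $h\times(m-h)$ matrix~$\theta$, define
\begin{align}\label{eq:family}
  X_\theta=\exp\Bigl(\sum_\alpha\theta_\alpha E_\alpha\Bigr),\qquad
  Z_\theta=\tr[X_\theta X_\theta^\dagger],\qquad
  \sigma_\theta=\frac{X_\theta X_\theta^\dagger}{Z_\theta}.
\end{align}
Both $X_\theta$ and its inverse preserve real pure Gaussian states up to normalization.
Thus $\sigma_\theta$ is a real Gaussian state, and its real Gaussian purifications are exactly the normalized vectors $X_\theta\phi$ with $\phi\in\cM$.

The next lemma limits how fast a subspace can move with~$\theta$ if it nearly contains the output of a channel.

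\begin{lem}\label{lem:bochner}
Let $\cP$ be any channel and $\omega_\theta=\cP[\sigma_\theta^{\ot N}]$.
Let $P_\theta$ be a smooth family of projections on the output space with bounded derivatives of all orders.
Let $\theta$ have independent centered Gaussian entries of variance~$1/\nu$.
Suppose that $\Ex\tr[\omega_\theta P_\theta^\perp]\leq\eps$ and that $\norm{\partial_\alpha\partial_\beta P_\theta}\leq\ell$ for all $\alpha,\beta,\theta$.
Then $\Sigma\coloneqq\sum_\alpha\Ex\tr[\omega_\theta(\partial_\alpha P_\theta)^2]$ satisfies
\[
  \Sigma^2\leq\eps\Bigl(D^2\ell^2+\bigl(\tfrac32N+\nu+m\bigr)\Sigma\Bigr).
\]
\end{lem}
\begin{proof}
Let $V$ be a Stinespring isometry of~$\cP$, and put
\[
  \Omega(\theta)=(V\ot I)\kket{X_\theta}^{\ot N}=\bigl(V\ot(X_\theta\tran)^{\ot N}\bigr)\kket I^{\ot N}.
\]
Its reduced operator on the output is $Z_\theta^N\omega_\theta$.
Since the $E_\alpha$ commute, $\partial_\alpha\Omega=G_\alpha\Omega$, where $G_\alpha=\sum_{l=1}^N(E_\alpha\tran)^{(l)}$ acts on the systems that purify the input.
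In particular, $G_\alpha$ commutes with all operators on the output.

Let $e^{-\varphi}$ be the Gaussian density of~$\theta$ multiplied by~$Z_\theta^{-N}$.
We equip vector-valued functions of~$\theta$ with the norm $\norm f^2=\int\norm{f(\theta)}^2e^{-\varphi}\,\dd\theta$.
All functions below, and their derivatives, grow at most polynomially, so we may integrate by parts.
Consider the operators
\[
  \nabla_\alpha=\partial_\alpha-G_\alpha,
  \qquad\text{with adjoints}\qquad
  \nabla_\alpha^*=-\partial_\alpha+(\partial_\alpha\varphi)-G_\alpha^\dagger.
\]
For a family $M_\theta$ of operators on the output, we have
\[
  \nabla_\alpha(M\Omega)=(\partial_\alpha M)\Omega
  \qquad\text{and}\qquad
  \norm{M\Omega}^2=\Ex\tr[\omega_\theta M_\theta^\dagger M_\theta].
\]
Put $f=P^\perp\Omega$ and $u_\alpha=\nabla_\alpha f$.
Then $\norm f^2\leq\eps$, $\sum_\alpha\norm{u_\alpha}^2=\Sigma$, and $\norm{\nabla_\beta u_\alpha}\leq\ell$.
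Since $\Sigma=\langle f,\sum_\alpha\nabla_\alpha^*u_\alpha\rangle$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:bochner}
  \Sigma^2\leq\eps\,\Bigl\lVert\sum_\alpha\nabla_\alpha^*u_\alpha\Bigr\rVert^2
  =\eps\sum_{\alpha,\beta}\langle\nabla_\beta u_\alpha,\nabla_\alpha u_\beta\rangle
  +\eps\sum_{\alpha,\beta}\langle u_\alpha,[\nabla_\alpha,\nabla_\beta^*]u_\beta\rangle.
\end{align}
The first sum is at most $D^2\ell^2$.
It remains to show that the Hermitian operator matrix with entries
\[
  [\nabla_\alpha,\nabla_\beta^*]=\nu\,\delta_{\alpha\beta}+N\,\partial_\alpha\partial_\beta\log Z_\theta+[G_\alpha,G_\beta^\dagger]
\]
is bounded above by $\nu+N/2+(N+m)$.

For the second term, note that $X_\theta$ is the second quantization of $g=\left(\begin{smallmatrix}I&\theta\\0&I\end{smallmatrix}\right)$.
Hence $Z_\theta=\det(I+gg\tran)=2^m\det U$, where $U=I+\theta\theta\tran/4\geq I$.
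The second derivative of $\log\det U$ in a direction~$\xi$ is
\[
  \tr[U^{-1}\ddot U]-\tr[(U^{-1}\dot U)^2]\leq\tfrac12\tr[\xi\xi\tran].
\]
So the Hessian of $\log Z_\theta$ is at most~$1/2$.

For the third term, put $J_{pq}=\sum_{l=1}^N(a_p^\dagger a_q)^{(l)}$.
These operators represent~$\mathfrak{gl}(m)$, and
\begin{align}\label{eq:commutator}
  [G_{(p,q)},G_{(p',q')}^\dagger]=[J_{qp},J_{p'q'}]=\delta_{pp'}J_{qq'}-\delta_{qq'}J_{p'p}.
\end{align}
We use a standard fact~\cite{Gre71}, which follows from Pieri's rule and the value $\sum_j\lambda_j(\lambda_j+s+1-2j)$ of the quadratic Casimir operator.
In the irreducible representation of $\mathfrak{gl}(s)$ with highest weight~$\lambda$, the eigenvalues of $\sum_{q,q'}\ket q\!\bra{q'}\ot J_{qq'}$ are among the numbers $\lambda_j+s-j$, and those of $\sum_{p,p'}\ket p\!\bra{p'}\ot J_{p'p}$ are among the numbers $\lambda_j+1-j$, where $1\leq j\leq s$.
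In our case $0\leq\lambda_j\leq N$, because $0\leq J_{pp}\leq N$ for every mode~$p$.
Taking $s=m-h$ and $s=h$, respectively, we see that the operator matrix~\eqref{eq:commutator} is at most $(N+m-h)+h=N+m$.
\end{proof}

\subsection{Sample complexity lower bound}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fermions}]
Let $t=\lfloor n/b\rfloor\geq1$, so that $tk\geq n/4$.
We keep $t$ blocks of $b=2k$ output copies and discard the rest, which does not decrease the fidelity.
Let $\omega_\theta$ be the resulting output for the input $\sigma_\theta^{\ot N}$ from~\eqref{eq:family}.
Let $\Pi_\theta$ be the orthogonal projection onto $X_\theta^{\ot b}\cW$, and put $P_\theta=\Pi_\theta^{\ot t}$.
The ideal output is supported on~$P_\theta$, so $\tr[\omega_\theta P_\theta^\perp]\leq\eps$ by~\eqref{eq:leak}.
To apply Lemma~\ref{lem:bochner}, we need an upper bound on~$\ell$ and a lower bound on~$\Sigma$.

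We start with the derivatives.
Let $\cE_\alpha=\sum_{l=1}^bE_\alpha^{(l)}$, which has norm at most~$b$.
Differentiating the identity $\Pi_\theta X_\theta^{\ot b}w=X_\theta^{\ot b}w$ for $w\in\cW$ gives $(\partial_\alpha\Pi)\Pi=\Pi^\perp\cE_\alpha\Pi$.
Hence
\[
  \partial_\alpha\Pi=B_\alpha+B_\alpha^\dagger,\qquad B_\alpha=\Pi^\perp\cE_\alpha\Pi.
\]
By induction, for each fixed~$j$ the derivatives of~$\Pi$ of order~$j$ have norm $\bigO(b^j)$, uniformly in~$\theta$.
Next,
\[
  \partial_\alpha P=\hat B_\alpha+\hat B_\alpha^\dagger,\qquad
  \hat B_\alpha=\sum_{j=1}^t\Pi^{\ot(j-1)}\ot B_\alpha\ot\Pi^{\ot(t-j)}=P^\perp\hat B_\alpha P.
\]
The summands have orthogonal ranges, so $\norm{\partial_\alpha P}^2\leq tb^2$.

In $\partial_\alpha\partial_\beta P$, the $t$ terms where both derivatives act on the same tensor factor contribute $\bigO(tb^2)$.
There remain $4t(t-1)$ terms, with $B_\alpha$ or its adjoint in one factor and $B_\beta$ or its adjoint in another.
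Each has norm at most~$b^2$.
Decompose the space according to which factors lie in the range of~$\Pi^\perp$.
In the resulting block matrix, each term occupies one entry, and each entry receives at most two terms.
The norm of a block matrix is at most the $\ell^2$-norm of the norms of its entries, so these terms also contribute $\bigO(tb^2)$.
We may thus take $\ell=\bigO(tk^2)$.

We turn to~$\Sigma$.
For $\phi\in\cM$, let $\psi_\theta=X_\theta\phi/\norm{X_\theta\phi}$ and
\[
  s_\alpha(\theta)=\norm{B_\alpha\ket{\psi_\theta}^{\ot b}}^2.
\]
This does not depend on~$\phi$.
Indeed, the unitaries at the end of Section~\ref{sub:gaussian} act transitively on~$\cM$.
Their $b$-th tensor powers preserve~$\cW$ and commute with $X_\theta^{\ot b}$ and~$\cE_\alpha$, and hence with~$B_\alpha$.
It follows that the expectation of $(\partial_\alpha P)^2$ in the ideal output is $t\,s_\alpha(\theta)$, whatever the measure~$\mu_{\sigma_\theta}$.
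By~\eqref{eq:close},
\begin{align}\label{eq:speed}
  \tr[\omega_\theta(\partial_\alpha P)^2]\geq t\,s_\alpha(\theta)-8\sqrt\eps\,tk^2.
\end{align}

Lemma~\ref{lem:sensitivity} states that $s_\alpha(0)\geq k/16$.
Since $\partial_\beta\psi_\theta=(E_\beta-\operatorname{Re}\braket{\psi_\theta|E_\beta|\psi_\theta})\psi_\theta$, the first and second derivatives of $\ket{\psi_\theta}^{\ot b}$ have norm $\bigO(b)$ and $\bigO(b^2)$.
Together with the bounds on the derivatives of~$\Pi$, this gives $\abs{\partial_\beta^2s_\alpha}\leq c_1k^4$ everywhere, for a universal constant $c_1\geq1$.
We choose $\nu=16c_1k^3D$.
By the heat equation for Gaussian averages,
\[
  \Ex s_\alpha(\theta)\geq s_\alpha(0)-\frac1{2\nu}\sup_\theta\Bigl\lvert\sum_\beta\partial_\beta^2s_\alpha(\theta)\Bigr\rvert
  \geq\frac k{16}-\frac k{32}=\frac k{32}.
\]
If $\eps\leq(512k)^{-2}$, then \eqref{eq:speed} implies that
\[
  \Sigma\geq\frac{Dtk}{64}\geq\frac{Dn}{256}.
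\]

Now let $\eps\leq c/k^2$ for a sufficiently small universal constant~$c$.
Then $\eps D^2\ell^2=\bigO(c\,D^2t^2k^2)\leq\Sigma^2/2$, and Lemma~\ref{lem:bochner} yields
\[
  \frac32N+\nu+m\geq\frac\Sigma{2\eps}\geq\frac{Dn}{512\,\eps}.
\]
We have $\nu+m=\bigO(k^3D)$, while $Dn/\eps\geq2k^3D/c$.
For small~$c$, the terms $\nu+m$ are therefore at most half of the right-hand side.
We conclude that $N\geq Dn/(1536\,\eps)\geq nm^2/(7680\,\eps)$.
\end{proof}

We do not know whether the restriction $\eps\leq c/k^2$ is needed, or what the cost is when the reference has more than $m+n/2$ modes.

\section{Property testing with time-reversal invariant purifications}
The subspaces used above contain the tensor powers of all allowed purifications of one state, and they move quickly with that state.
This makes them hard to reach for a purifier, and it also makes them good tests.

\subsection{Fermionic Gaussian states}
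\begin{proof}[Proof of Theorem~\ref{thm:testing}]
1. On two copies of the purification~$\psi$, measure
\[
  \Lambda=\sum_{p\in A}x_p\ot x_p+\sum_{q\in B}y_q\ot y_q,
\]
and reject if the outcome is nonzero.
Each term is the tensor square of a Pauli operator, so $\Lambda$ is determined by Bell measurements between corresponding qubits of the two copies.

Let $\lambda_j$ be the singular values of~$C_{AA}$.
Since $C$ is orthogonal, the singular values of $C_{AB}$ are $\kappa_j=(1-\lambda_j^2)^{1/2}$.
Orthogonal transformations of $(x_p)_{p\in A}$ and of $(y_q)_{q\in B}$ leave $\Lambda$ unchanged, so for the analysis we may assume that $C_{AB}=\operatorname{diag}(\kappa_j)$.
Let $\xi_j,\xi'_j\in\{\pm1\}$ be the outcomes of the commuting observables $x_j\ot x_j$ and $y_{m+j}\ot y_{m+j}$.
For $S,S'\subseteq\{1,\dots,m\}$, Wick's theorem gives
\[
  \Ex\prod_{j\in S}\xi_j\prod_{j\in S'}\xi'_j
  =\Bigl\langle\prod_{j\in S}x_j\prod_{j\in S'}y_{m+j}\Bigr\rangle^2
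  =\delta_{S,S'}\prod_{j\in S}(-\kappa_j^2).
\]
Hence the variables $(\xi_j+\xi'_j)/2$ are independent.
Each takes the values $+1$ and $-1$ with probability $\lambda_j^2/4$ apiece, and is zero otherwise.
Their sum is $\Lambda/2$.
If $\sigma$ is maximally mixed, the test therefore never rejects.

In general, put $v=\frac12\sum_j\lambda_j^2$.
The second moment of $\Lambda/2$ is~$v$, and its fourth moment is at most $v+3v^2$.
By the Cauchy--Schwarz inequality, $\Pr(\Lambda\neq0)\geq v/(1+3v)$.
Moreover,
\[
  F(\sigma,I/2^m)^2=\prod_j\frac{1+\kappa_j}2\geq1-v.
\]
If $\sigma$ is at trace distance at least~$\delta$ from $I/2^m$, then $v\geq\delta^2$, and the test rejects with probability at least~$\delta^2/4$.
It suffices to repeat it $\lceil8/\delta^2\rceil$ times.

2. The channel of~\cite[Cor.~1.3]{WW25} maps $\sigma^{\ot N}$ to $N$ copies of a random Gaussian purification on $m+m$ modes.
It is thus enough to consider tests on copies of~$\sigma$.
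For $O\in\mathrm O(m)$ and $0<\eta\leq1/\sqrt m$, let $\sigma_O$ be the real Gaussian state with $C=\eta O$.
Its spectrum is the distribution of $m$ independent bits with bias~$\eta$, so its trace distance from $I/2^m$ is $\Omega(\eta\sqrt m)$.
For small~$\delta$, we can make this at least~$\delta$ with $\eta=\Theta(\delta/\sqrt m)$.

Expand two real Gaussian states with matrices $C$ and~$C'$ in Majorana monomials.
By Wick's theorem and the Cauchy--Binet formula,
\[
  2^m\tr[\sigma\sigma']=\sum_{\abs S=\abs{S'}}\det C_{S,S'}\det C'_{S,S'}=\det(I+C\tran C').
\]
Applying $\abs{1+z}\leq e^{\operatorname{Re}z+\abs z^2/2}$ to the eigenvalues gives $\det(I+\eta^2O)\leq\exp(\eta^2\tr O+m\eta^4/2)$.
Now let $O$ be Haar random.
The moment $\Ex(\tr O)^j$ is the dimension of the space of $\mathrm O(m)$-invariant tensors of order~$j$, which is spanned by the pairings.
It is therefore at most the corresponding Gaussian moment, and
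\begin{align}\label{eq:subgaussian}
  \Ex e^{s\tr O}\leq e^{s^2/2}\qquad(s\geq0).
\end{align}
For $\rho=\Ex\sigma_O^{\ot N}$ we obtain
\[
  \norm{\rho-I/2^{mN}}_1^2\leq2^{mN}\tr[\rho^2]-1=\Ex\det(I+\eta^2O)^N-1\leq e^{N^2\eta^4/2+Nm\eta^4/2}-1.
\]
If $N\eta^2\leq1/10$, the right-hand side is below $1/16$, and no test succeeds with probability~$2/3$.
Hence $N>1/(10\eta^2)=\Omega(m/\delta^2)$.
\end{proof}

\subsection{General states}
Certifying a $d$-dimensional state from copies of it takes $\Theta(d/\delta^2)$ copies in the worst case~\cite{OW15,BOW19}.
With a purification that is fixed by a known antiunitary, Lemma~\ref{lem:pairs} removes the dimension from the leading term as $\delta\to0$.

\begin{cor}[Certification from invariant purifications]\label{cor:certify}
Fix a state $\sigma_0$ on~$\C^d$ and an antiunitary $\Theta$ on $\C^d\ot\C^r$.
Given $\bigO(\sqrt{dr}/\delta+1/\delta^2)$ copies of a purification $\psi=\Theta\psi$ of an unknown state~$\sigma$, one can decide with probability at least $2/3$ whether $\sigma=\sigma_0$ or $\frac12\norm{\sigma-\sigma_0}_1\geq\delta$.
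In contrast, for $\sigma_0=I/d$, even~$d$, and $\delta\leq1/2$, this takes $\Omega(d/\delta^2)$ copies of~$\sigma$, even if $\sigma$ is promised to be real.
\end{cor}
\begin{proof}
Measure the projection onto the span of $\ket\phi^{\ot n}$ over all purifications $\phi=\Theta\phi$ of~$\sigma_0$.
This test always accepts if $\sigma=\sigma_0$.
In the other case, there is a projection~$Q$ such that $E=Q-\tr[Q\sigma_0]I$ satisfies $\tr[E\sigma]\geq\delta$.
Note that $\norm E\leq1$ and $\tr[E\sigma_0]=0$.
By~\eqref{eq:eigen}, the vector $w=K_E^\dagger\ket\psi^{\ot(n-2)}$ is orthogonal to the span and has inner product $\tr[E\sigma]$ with~$\ket\psi^{\ot n}$.
By~\eqref{eq:creation}, the test rejects with probability at least
\[
  \frac{\tr[E\sigma]^2}{\norm w^2}\geq\frac{\delta^2}{\delta^2+4/n+4dr/n^2}.
\]
This is at least $2/3$ for $n\geq16/\delta^2+4\sqrt{dr}/\delta$.

For the lower bound, take $\sigma_O=\frac1d\left(\begin{smallmatrix}I&2\delta O\\2\delta O\tran&I\end{smallmatrix}\right)$ with Haar random $O\in\mathrm O(d/2)$.
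These states have trace distance~$\delta$ from~$I/d$, and $d\tr[\sigma_O\sigma_{O'}]=1+8\delta^2\tr[O\tran O']/d$.
As in the previous proof, \eqref{eq:subgaussian} gives $\norm{\Ex\sigma_O^{\ot N}-I/d^N}_1^2\leq e^{32N^2\delta^4/d^2}-1$.
A successful test therefore needs $N=\Omega(d/\delta^2)$.
\end{proof}

\end{document}
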